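\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\og}{\overline{\gamma}}

\title{The Exact Attenuation of Online Robust Control\\ of Nonlinear Dynamical Systems with Finite Preview}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a nonlinear system with adversarial costs and disturbances that are previewed for $M$ steps. The goal is to keep the total cost below $\gamma$ times the disturbance energy, up to a deviation $R^p_T(\gamma)$. Muthirayan and Khargonekar asked for the smallest $\gamma$ that makes $R^p_T$ sublinear. Let $\og$ be the attenuation available with full foresight, and let $\kappa$ be the ratio of the constants that bound the cost-to-go from above and the stage cost from below. We show that the worst-case answer is exactly $\gamma^*=\og M/(M+1-\kappa)$ if $M+1>\kappa$, and that no finite attenuation can be guaranteed otherwise. A receding horizon controller with random horizons achieves $R^p_T(\gamma^*)=O(1)$ in expectation. A deterministic controller does the same for linear systems with convex costs. For nonlinear systems, a deterministic controller needs the same minimal preview and exceeds $\og$ by less than $2.72$ times the optimal excess. For every $\gamma<\gamma^*$ there is a stable linear system with convex costs on which every controller has linear deviation. Earlier bounds needed a preview of order $\kappa^2$ or $\kappa^3$ and did not converge to $\og$. When the system is unknown, we achieve the same attenuations without an estimation phase. The deviation is then sublinear, and it is $O(1)$ if the dynamics are affine in the unknown parameter.
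\end{abstract}

\section{Introduction}

This paper concerns the regulation of a disturbed dynamical system whose cost functions are revealed only a few steps in advance. Regret compares an online controller with a class of policies \cite{agarwal} or with the best input sequence in hindsight \cite{goel}. Attenuation is an absolute measure: as in $\mathcal H_\infty$ control, it compares the cost with the energy of the disturbance. Muthirayan and Khargonekar \cite{mk} introduced the deviation
\[
R^p_T(\gamma)=\Big(\sum_{t=1}^T c_t(x_t,u_t)-\gamma\sum_{t=1}^T\norm{w_t}^2\Big)_+
\]
and posed two questions: \emph{how small can $R^p_T(\gamma)$ be made, and what is the least $\gamma$ for which it is sublinear in $T$?}

Their setting has three constants. Stage costs are at least $\ua\sigma(x)$ for a nonnegative function $\sigma$. The optimal cost-to-go is at most $\oa\sigma(x)$ plus $\og$ times the disturbance energy. Put $\kappa=\oa/\ua$. Theorem 1 of \cite{mk} states that Receding Horizon Control (RHC) with preview $M>\kappa^2+1$ has $R^p_T(\gamma_c)=O(1)$, where
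\[
\gamma_c=\og\Big(1+\frac1\kappa\Big)\frac{(M-1)(1-a)+1}{(1-a)^2}>\og(\kappa+1)(M-1+\kappa).
\]
The inequality holds because the parameter $a$ of that theorem satisfies $0<1-a<1/\kappa$. This guarantee gets worse as the preview grows. The best later bound we know is that of Muthirayan, Kalathil and Khargonekar \cite{mkk}. For linear dynamics and $M>4\kappa^3$ they obtain $(2\kappa+O(1/M))\og$, and the sharper form of their bound tends to $(2\kappa-1)\og$. Neither paper gives a lower bound for general controllers.

\subsection{Contribution}

We determine the optimal attenuation for every $M$ and $\kappa$. It is
\begin{equation}\label{eq:star}
\gamma^*(M)=\begin{cases}\og\,\dfrac{M}{M+1-\kappa}, & M+1>\kappa,\\[2mm] \infty, & M+1\le\kappa.\end{cases}
\end{equation}

First, we treat a known system. A controller that draws its horizons at random has $R^p_T(\gamma^*)=O(1)$ in expectation, and averaging makes it deterministic in the linear convex case (Theorem \ref{thm:rand}). For general nonlinear systems, a deterministic controller achieves
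\[
\og+\eta_M(\gamma^*-\og),\qquad \eta_M=(1+1/M)^{M-1}<2.72 .
\]
It achieves any $\gamma>\gamma^*$ if the disturbance alone is previewed for long enough (Theorem \ref{thm:det}). No controller can guarantee sublinear deviation below $\gamma^*$, even if it is randomized and knows the whole disturbance sequence (Theorem \ref{thm:lower}). For example, with $\kappa=10$ the theorem of \cite{mk} needs $M\ge102$ and gives $\gamma_c>1221\,\og$. At $M=102$ our randomized and deterministic bounds are below $1.10\,\og$ and $1.27\,\og$.

We then treat a system with an unknown parameter in $\mathbb R^d$. Theorem 2 of \cite{mk} reaches $\gamma_c$ using an estimation phase and time-invariant convex costs. We reach the attenuations of the known case with neither. The deviation is $O(T^{1-1/d})$ for $d\ge2$, $O(\log T)$ for $d=1$, and $O(1)$ for affine parameterizations (Theorem \ref{thm:unknown}).

One constant is left open. For deterministic control of nonlinear systems with equal cost and disturbance previews, we locate the optimal excess over $\og$ only within the factor $\eta_M$.

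\subsection{Notations}

We write $a_{i:j}=(a_i,\dots,a_j)$, $a_+=\max\{a,0\}$ and $a_-=(-a)_+$, the last two entrywise for vectors. The Euclidean norm is $\norm{\cdot}$, and $0^0=1$. Throughout,
\[
K=\kappa-1,\qquad s(x)=\ua\sigma(x),\qquad e_t=\og\norm{w_t}^2,\qquad J_T=\sum_{t=1}^Tc_t(x_t,u_t).
\]
Constants in $O(\cdot)$ do not depend on $T$.

\section{Preliminaries}

The system is
\[
x_{t+1}=f(x_t,u_t,w_t;\theta),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U,
\]
where $f$ is continuous and $\mathcal U$ is compact. We omit $\theta$ when it is known. At time $t$ the controller sees $x_{1:t}$, $c_{1:t+M-1}$ and $w_{1:t+M_w-1}$, where $M_w=M$ unless stated otherwise. It knows $\sigma$ and the constants below. Costs and disturbances are defined for all $t\ge1$.

For a randomized controller the two sequences are fixed in advance, and $R^p_T$ is defined with $\mathbb EJ_T$ in place of $J_T$. Our deterministic bounds hold for every pair of sequences, so they also hold against an adaptive adversary.

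Let $V^t_k(x)$ be the least total cost of stages $t,\dots,t+k-1$ from state $x$, when the costs and disturbances of these stages are known. We use the assumptions of \cite{mk}.

\begin{assumption}[Disturbance]\label{a1}
Each $w_t$ lies in a compact set $\mathcal W$, and $\norm{w_t}\le w_c$.
\end{assumption}

\begin{assumption}[Cost Function]\label{a2}
Each $c_t$ is $\alpha_c$-Lipschitz, and $c_t(x,u)\ge\ua\sigma(x)\ge0$ with $\ua>0$.
\end{assumption}

\begin{assumption}[Cost-to-go]\label{a3}
There are $\oa\ge\ua$ and $\og>0$ such that, for all $t$, all $x$, all disturbances in $\mathcal W$ and $1\le k\le M+1$,
\[
V^t_k(x)\le\oa\sigma(x)+\og\sum_{j=t}^{t+k-2}\norm{w_j}^2 .
\]
\end{assumption}

We may take $s$ to be $\alpha_c$-Lipschitz. Otherwise replace it by $\sup_y\{s(y)-\alpha_c\norm{x-y}\}$, which is $\alpha_c$-Lipschitz and lies between $s$ and every $c_t$. Both assumptions are preserved, and all minima below are attained.

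When $\og$ is an attenuation available with full foresight, the bound in Assumption \ref{a3} holds for every $k$. The proofs in \cite{mk} use it only for $k\le M$. Section \ref{sec:known} gives the exact answer under that weaker hypothesis too.

\section{Related Works}

\emph{Online Control}: The closest works are \cite{mk,mkk}, described above. For linear time-invariant systems with a fixed quadratic cost, Liu and Seiler \cite{liu} show that the $\mathcal H_\infty$ gain with disturbance preview converges to the noncausal gain. Lin et al.\ \cite{lin22} bound the dynamic regret of RHC under perturbation bounds on optimal trajectories. Assumptions \ref{a1}--\ref{a3} include no such bounds, and the costs are adversarial. Our treatment of unknown systems combines optimism \cite{abbasi} with the selection of consistent models \cite{ho}. Its counting argument is in the spirit of the eluder dimension \cite{russo}.

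\emph{Receding Horizon Control}: Without disturbances, Assumption \ref{a3} is the cost controllability condition of \cite{grimm,grune}. Varying control horizons are analyzed in \cite{gpsw}, and terminal weights in \cite{kzg}. A free horizon with a terminal penalty appears in \cite{alamir}. Our plans use these ingredients, and we compare them with truncations of longer optimal plans as in \cite{grimm,grune}. What is new is the weighting of the truncations, which accounts for the disturbance energy without loss.

\emph{Online Optimization with Predictions}: Averaging staggered plans is due to Lin, Liu, Wierman and Andrew \cite{afhc}. Lin, Goel and Wierman \cite{sfhc} use random synchronization times to obtain a $1+O(1/M)$ competitive ratio for nonconvex costs with switching penalties. We borrow both ideas. Their learner can move to the minimizer of the current cost in one step, which a dynamical system need not allow. Our deterministic rule applies the method of conditional expectations \cite{alon} with a truncated future.

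\section{Online Robust Controller: Algorithms}

In this section we assume $M>K$. We describe the controllers for a known system and then adapt them to an unknown one.

\subsection{System is known}

Fix $\lambda\ge0$. For $1\le h\le M$, the \emph{plan of length $h$} from state $x$ at time $t$ is a minimizer of
\begin{equation}\label{eq:plan}
\begin{gathered}
F^t_h(x)=\min_{\tilde u_j\in\mathcal U}\ \sum_{j=t}^{t+h-1}c_j(\tilde x_j,\tilde u_j)+(1+\lambda)s(\tilde x_{t+h})\\
\text{s.t.}\quad \tilde x_t=x,\quad \tilde x_{j+1}=f(\tilde x_j,\tilde u_j,w_j).
\end{gathered}
\end{equation}
It uses only previewed data. The controller selects a length, executes the whole plan, and plans again. There are two rules for the length.

\paragraph{Random rule.} Let $r\in[0,1)$ be the unique solution of $r+r^2+\dots+r^M=K$. Set
\begin{equation}\label{eq:geo}
\lambda^*=\frac r{1-r},\qquad p^*_h=\frac{(1-r)r^{M-h}}{1-r^M},\qquad m=\sum_{h=1}^Mhp^*_h,\qquad p^\circ_h=\frac1m\sum_{i=h}^Mp^*_i .
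\end{equation}
Use $\lambda=\lambda^*$. Draw the first length from $p^\circ$ and all later lengths from $p^*$, independently.

\paragraph{Deterministic rule.} Let $M_w\ge M$, and let $p$ be a distribution on $\{1,\dots,M\}$. Its renewal sequence is $\nu_0=1$, $\nu_j=\sum_{h=1}^{\min\{j,M\}}p_h\nu_{j-h}$. Choose an $h$ that minimizes
\begin{equation}\label{eq:rule}
D^t_h=F^t_h(x_t)-\sum_{j=1}^he_{t+j-1}+\lambda\sum_{j=h+1}^{M_w}\nu_{j-h}\,e_{t+j-1}.
\end{equation}

\begin{algorithm}[h]
\caption{Variable Horizon Robust Control (Known System)}\label{alg:known}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $M$, $M_w$, $\lambda$, a rule for the length. Set $t=1$.
\WHILE{$t\le T$}
\STATE Observe $x_t$, $c_{t:t+M-1}$ and $w_{t:t+M_w-1}$
\STATE Select $h$ by the rule and solve \eqref{eq:plan} from $x_t$
\STATE Apply all $h$ inputs of the plan and set $t\leftarrow t+h$
\ENDWHILE
\end{algorithmic}
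\end{algorithm}

\paragraph{Averaged controller.} Suppose $f$ is affine in $(x,u)$ and $\mathcal U$ is convex. Let $\pi_{t,h}$ be the probability that the random rule starts a plan of length $h$ at time $t$, and let $\pi_t=\sum_h\pi_{t,h}$. At every time $t$, compute the plans $(\tilde x^{t,h},\tilde u^{t,h})$, $1\le h\le M$, from the state $\bar x_t$ given by
\[
\bar x_1=x_1,\qquad \bar x_t=\frac1{\pi_t}\sum_{h\le\min\{M,t-1\}}\pi_{t-h,h}\,\tilde x^{t-h,h}_t\quad(t\ge2).
\]
At time $j$ apply $u_j=\sum_{(t,h):\,t\le j<t+h}\pi_{t,h}\tilde u^{t,h}_j$.

\subsubsection{Discussion}

The random rule solves one problem of the form \eqref{eq:plan} per plan, and the deterministic rule solves $M$. The averaged controller solves $M$ per time step. As in \cite{mk}, nonconvex problems are assumed to be solved exactly. Unlike standard RHC, these controllers use $\sigma$ and $\kappa$. The deterministic rule also uses $\og$.

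\subsection{System is unknown}

Let $\theta$ belong to a known compact set $\Theta\subset\mathbb R^d$. Since the disturbances are observed, the controller can form the set of consistent parameters
\[
\Theta_t=\{\theta'\in\Theta:\ x_{j+1}=f(x_j,u_j,w_j;\theta')\text{ for all }j<t\}.
\]
Let $\hat F^t_h$ be the value of \eqref{eq:plan} when the minimum is also taken over the model $\theta'\in\Theta_t$. The \emph{optimistic controller} is Algorithm \ref{alg:known}, under either rule, with $\hat F^t_h$ and its minimizing inputs in place of $F^t_h$ and its plan.

\subsubsection{Discussion}

The optimistic controller applies no exciting input and need not identify $\theta$. A model that predicts well along the trajectory does little harm, and a model that predicts badly is discarded.

\section{Analysis and Results}

Assumptions \ref{a1}--\ref{a3} are in force for all upper bounds. We analyze the known system first.

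\subsection{Analysis for Known System Case}\label{sec:known}

For a distribution $p$ on $\{1,\dots,M\}$ and $\lambda\ge0$, define
\[
G_j(p)=\sum_{h=j}^Mp_h+\lambda p_j,\qquad 1\le j\le M .
\]
The first lemma bounds the average value of a plan.

\begin{lemma}\label{lem:avg}
If $G_1(p)\ge\dots\ge G_M(p)$, then for all $t$ and $x$,
\[
\sum_{h=1}^Mp_hF^t_h(x)\le\big(1+KG_1(p)\big)s(x)+\sum_{j=1}^MG_j(p)\,e_{t+j-1}.
\]
\end{lemma}

The proof is in Appendix A. Call $(p,\lambda)$ \emph{admissible} if $G_j(p)$ is nonincreasing in $j$ and $KG_1(p)\le\lambda$. For such a pair, the terminal penalty of one plan pays for the initial state of the next. The next lemma records the properties of the random rule.

\begin{lemma}\label{lem:geo}
Let $M>K$, $\lambda=\lambda^*$ and $\mu=1/(1-r^M)$. Then
\[
G_j(p^*)=\mu,\qquad K\mu=\lambda^*,\qquad m=\mu(M-K),\qquad G_j(p^\circ)=\frac{M-j+1}{M-K}.
\]
Under the random rule, a plan starts at each time $t\ge2$ with probability $1/m$.
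\end{lemma}

The proof is in Appendix B. Each $e_j$ lies in at most $M$ preview windows. Each window is charged $\mu$ times its energy, with probability $1/m$. This gives the factor $M\mu/m=M/(M-K)$ in the main upper bound.

\begin{theorem}\label{thm:rand}
Let $M+1>\kappa$. Algorithm \ref{alg:known} with the random rule satisfies, for all $T\ge1$,
\begin{equation}\label{eq:main}
\mathbb EJ_T\le\Big(1+\frac{KM}{M-K}\Big)\ua\sigma(x_1)+\gamma^*(M)\sum_{t=1}^{T+M-1}\norm{w_t}^2 .
\end{equation}
In particular $R^p_T(\gamma)=O(1)$ for all $\gamma\ge\gamma^*(M)$. If $f$ is affine in $(x,u)$ and $\mathcal U$, $\sigma$ and all $c_t$ are convex, the averaged controller satisfies \eqref{eq:main} deterministically.
\end{theorem}

The proof is in Appendix C. The next theorem removes the randomization without any convexity.

\begin{theorem}\label{thm:det}
Let $(p,\lambda)$ be admissible, and let $\bar\nu=\max\{\nu_j:M_w-M<j\le M_w\}$. Algorithm \ref{alg:known} with the deterministic rule satisfies
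\[
R^p_T\big((1+\lambda\bar\nu)\og\big)\le(1+\lambda)\ua\sigma(x_1)+(1+2\lambda)M_w\og w_c^2 .
\]
For $M+1>\kappa$ this has two consequences.
\begin{enumerate}
\item[(i)] With $M_w=M$, the choice $p_h=1/M$, $\lambda=KM/(M-K)$ gives $R^p_T(\gamma)=O(1)$ at
\[
\gamma=\og\Big(1+\eta_M\frac{\kappa-1}{M+1-\kappa}\Big)=\og+\eta_M(\gamma^*-\og).
\]
\item[(ii)] For each $\gamma>\gamma^*(M)$ there is a finite $M_w$ for which the choice $(p^*,\lambda^*)$ gives $R^p_T(\gamma)=O(1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix D. We now show that $\gamma^*$ cannot be improved, even within a narrow subclass of systems.

\begin{theorem}\label{thm:lower}
Fix $M\ge1$, $\oa\ge\ua>0$, $\og>0$ and $0\le\gamma<\gamma^*(M)$. There are a system $x_{t+1}=Ax_t+Bu_t+w_t$ with $A$ nilpotent, compact convex sets $\mathcal U$ and $\mathcal W$, a convex function $\sigma$, a finite family $\mathcal C$ of convex piecewise linear costs, and a disturbance sequence in $\mathcal W$ with the following properties.
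\begin{enumerate}
\item[(i)] Every cost sequence from $\mathcal C$ satisfies Assumptions \ref{a2} and \ref{a3}, the latter for all $k\ge1$.
\item[(ii)] For every controller with cost preview $M$, possibly randomized and given the entire disturbance sequence, the maximum of $R^p_T(\gamma)$ over cost sequences from $\mathcal C$ is $\Omega(T)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix E. In the example, leaving a costly state requires an input chosen $M$ steps earlier to match a cost function that was still hidden at that time. The dimension and the Lipschitz constant of the example depend on $\gamma$.

Theorems \ref{thm:rand} and \ref{thm:lower} show that \eqref{eq:star} is the least attenuation at which sublinear deviation can be guaranteed over the class. It is also the exact value for deterministic control of linear systems with convex costs and convex $\sigma$. The threshold $M+1>\kappa$ is exact for deterministic and randomized controllers alike.

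Suppose now that Assumption \ref{a3} is available only for $k\le M$, as in \cite{mk}. Our upper bounds then apply with $M-1$ in place of $M$, and give $\og(M-1)/(M-\kappa)$ for $M>\kappa$. This value and this threshold are again optimal; see the end of Appendix E. In the range $M>\kappa^2+1$ covered by \cite{mk}, we have $(\kappa-1)/(M-\kappa)\le1/3$. The deterministic attenuation is therefore below $2\og$ throughout that range.

\subsection{Analysis for Unknown System Case}

Here Assumption \ref{a3} is required only for the true parameter.

\begin{assumption}[System]\label{a4}
(i) For all inputs in $\mathcal U$ and disturbances in $\mathcal W$, the true state stays in a bounded set $\mathcal X$. (ii) The map $f$ is jointly continuous, and it is $\alpha_f$-Lipschitz in $x$ for all $u\in\mathcal U$, $w\in\mathcal W$ and $\theta'\in\Theta$. (iii) It is $\alpha_\theta$-Lipschitz in $\theta'$, uniformly on $\mathcal X\times\mathcal U\times\mathcal W$. (iv) $\norm{\theta'}\le S$ on $\Theta$.
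\end{assumption}

Bounded-input stability, Lipschitz dependence on the state and compactness of $\Theta$ are also assumed in \cite{mk}. Condition (iii) takes the place of the condition there on how cost differences depend on $\theta$.

\begin{theorem}\label{thm:unknown}
Let Assumption \ref{a4} hold and $M+1>\kappa$. Let $\gamma$ be $\gamma^*(M)$ for the random rule, or the attenuation in Theorem \ref{thm:det} for the deterministic rule. The optimistic controller satisfies
\[
R^p_T(\gamma)=\begin{cases}O(1)&\text{if $f$ is affine in $\theta$},\\ O(\log T)&\text{if } d=1,\\ O(T^{1-1/d})&\text{if } d\ge2.\end{cases}
\]
Suppose instead that an initial phase of $N$ steps, with inputs in $\mathcal U$, yields $\hat\theta$ with $\norm{\hat\theta-\theta}\le g(N)$. Running the controller afterwards, with $\Theta$ intersected with the ball of radius $g(N)$ about $\hat\theta$, gives $R^p_T(\gamma)=O(N+(T-N)g(N))$.
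\end{theorem}

The proof is in Appendix F. The last statement is the rate of Theorem 2 in \cite{mk}, with $\gamma_c$ lowered to the attenuation of the known case. A known system is a special case, so $\gamma^*$ is optimal here as well. We do not claim that the rates in $T$ are optimal.

\section*{Appendix A: Proof of Lemma \ref{lem:avg}}

Write $F_h=F^t_h(x)$ and $G_j=G_j(p)$. Let $r=\lambda/(1+\lambda)$, so that $(1-r)(1+\lambda)=1$. Define $S_0=0$ and
\[
S_k=(1-r)\sum_{h=1}^kr^{k-h}F_h,\qquad 1\le k\le M .
\]

Fix $k$, and take inputs that attain $V^t_{k+1}(x)$. Let $b_0,\dots,b_k$ be their stage costs. For $h\le k$, the first $h$ of these inputs are feasible in \eqref{eq:plan}. By Assumption \ref{a2}, the value of $s$ at the state they reach is at most $b_h$. Hence
\[
F_h\le b_0+\dots+b_{h-1}+(1+\lambda)b_h .
\]
Substitute these bounds into $S_k$. The coefficient of $b_0$ is $1-r^k$. For $1\le i\le k$, the coefficient of $b_i$ is
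\[
(1-r)\sum_{h=i+1}^kr^{k-h}+r^{k-i}=1 .
\]
Since $b_0\ge s(x)$, Assumption \ref{a3} gives
\begin{equation}\label{eq:Sk}
S_k\le V^t_{k+1}(x)-r^kb_0\le(1-r^k+K)s(x)+\sum_{j=1}^ke_{t+j-1}.
\end{equation}

Next, $F_h=(1+\lambda)S_h-\lambda S_{h-1}$. Put $p_{M+1}=G_{M+1}=0$ and
\[
y_k=G_k-G_{k+1}=(1+\lambda)p_k-\lambda p_{k+1}.
\]
Then $y_k\ge0$ and $\sum_hp_hF_h=\sum_ky_kS_k$. This identity holds for arbitrary numbers $F_h$. Taking all of them equal to $1$ shows that $\sum_ky_k(1-r^k)=1$. Also $\sum_{k\ge j}y_k=G_j$. Multiplying \eqref{eq:Sk} by $y_k$ and summing over $k$ proves the lemma. $\blacksquare$

\section*{Appendix B: Proof of Lemma \ref{lem:geo}}

From \eqref{eq:geo}, $\sum_{h\ge j}p^*_h=\mu(1-r^{M-j+1})$ and $\lambda^*p^*_j=\mu r^{M-j+1}$. Hence $G_j(p^*)=\mu$. The equation for $r$ reads $K=r(1-r^M)/(1-r)=\lambda^*/\mu$. Therefore
\[
m=\sum_{j=1}^M\sum_{h\ge j}p^*_h=\sum_{j=1}^M(\mu-\lambda^*p^*_j)=M\mu-\lambda^*=\mu(M-K).
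\]
Similarly,
\[
G_j(p^\circ)=\frac1m\sum_{i=j}^M\Big(\sum_{h\ge i}p^*_h+\lambda^*p^*_i\Big)=\frac{\mu(M-j+1)}m=\frac{M-j+1}{M-K}.
\]

The last claim follows by induction on $t\ge2$. A plan starts at $t$ exactly when the previous plan ends there. With $p^*_h=p^\circ_h=0$ for $h>M$, this has probability
\[
p^\circ_{t-1}+\frac1m\sum_{h=1}^{t-2}p^*_h=\frac1m\Big(\sum_{h\ge t-1}p^*_h+\sum_{h\le t-2}p^*_h\Big)=\frac1m.\qquad\blacksquare
\]

\section*{Appendix C: Proof of Theorem \ref{thm:rand}}

\emph{Random rule.} Let $\mathcal T$ be the set of times in $\{1,\dots,T\}$ at which a plan starts, and let $h_t$ be the length drawn at $t\in\mathcal T$. The stage costs of that plan sum to $F^t_{h_t}(x_t)-(1+\lambda)s(x_{t+h_t})$. Costs and $s$ are nonnegative, so
\begin{equation}\label{eq:tel}
J_T\le F^1_{h_1}(x_1)+\sum_{t\in\mathcal T,\ t\ge2}\Big(F^t_{h_t}(x_t)-(1+\lambda)s(x_t)\Big).
\end{equation}

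The event $t\in\mathcal T$, and the state $x_t$ on this event, depend only on earlier draws. Given those draws, Lemmas \ref{lem:avg} and \ref{lem:geo} bound the expectation of the term with index $t\ge2$ by $\mu\sum_{j=t}^{t+M-1}e_j$. The event has probability $1/m$, and $\mu/m=1/(M-K)$. Applying Lemma \ref{lem:avg} with $p^\circ$ to the first term, we obtain
\[
\mathbb EJ_T\le\Big(1+\frac{KM}{M-K}\Big)s(x_1)+\frac1{M-K}\Big(\sum_{j=1}^M(M-j+1)e_j+\sum_{t=2}^T\sum_{j=t}^{t+M-1}e_j\Big).
\]
In the double sum, $e_j$ occurs at most $\min\{j-1,M\}$ times. Its total coefficient in the last bracket is therefore at most $M$, and it is zero for $j>T+M-1$. This proves \eqref{eq:main}. The disturbances after time $T$ contribute at most $\gamma^*(M-1)w_c^2$, so $R^p_T(\gamma^*)=O(1)$.

\emph{Averaged controller.} For each $j$, the weights $\pi_{t,h}$ with $t\le j<t+h$ sum to one, because exactly one plan of the random rule covers time $j$. Thus $u_j\in\mathcal U$. Moreover $\sum_h\pi_{t-h,h}=\pi_t$ for $t\ge2$, so $\bar x_t$ is a convex combination of terminal states. We claim that
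\[
x_j=\sum_{(t,h):\,t\le j<t+h}\pi_{t,h}\,\tilde x^{t,h}_j .
\]
This holds for $j=1$. If it holds for $j$, then, since $f$ is affine, $x_{j+1}$ is the same combination of the states $\tilde x^{t,h}_{j+1}$. The plans that end at $j+1$ contribute $\pi_{j+1}\bar x_{j+1}$. The plans that start at $j+1$ contribute the same amount, which proves the claim for $j+1$.

Jensen's inequality, applied first to the costs and then to $s$, gives
\begin{align*}
J_T&\le\sum_{t=1}^T\sum_h\pi_{t,h}\Big(F^t_h(\bar x_t)-(1+\lambda)s(\tilde x^{t,h}_{t+h})\Big)\\
&\le\sum_hp^\circ_hF^1_h(x_1)+\frac1m\sum_{t=2}^T\Big(\sum_hp^*_hF^t_h(\bar x_t)-(1+\lambda)s(\bar x_t)\Big).
\end{align*}
Lemmas \ref{lem:avg} and \ref{lem:geo} bound the last expression exactly as before. $\blacksquare$

\section*{Appendix D: Proof of Theorem \ref{thm:det}}

Define
\[
\Phi_t=(1+\lambda)s(x_t)+\lambda\sum_{j=1}^{M_w}\nu_je_{t+j-1},
\]
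and put $p_j=0$ for $j>M$. Average \eqref{eq:rule} over $h\sim p$ and apply Lemma \ref{lem:avg}. By admissibility, the coefficient of $s(x_t)$ is at most $1+\lambda$. The coefficient of $e_{t+j-1}$ is
\[
\Big(\sum_{h\ge j}p_h+\lambda p_j\Big)-\sum_{h\ge j}p_h+\lambda\sum_{h<j}p_h\nu_{j-h}=\lambda\nu_j .
\]
The selected length $h$ therefore satisfies $D^t_h\le\Phi_t$. Along the closed loop this reads
\begin{equation}\label{eq:step}
\sum_{j=t}^{t+h-1}\big(c_j(x_j,u_j)-e_j\big)+(1+\lambda)s(x_{t+h})+\lambda\sum_{i=1}^{M_w-h}\nu_ie_{t+h+i-1}\le\Phi_t .
\end{equation}
The terms of $\Phi_{t+h}$ missing from the left side have $M_w-h<i\le M_w$, and hence $\nu_i\le\bar\nu$. Thus
\begin{equation}\label{eq:step2}
\sum_{j=t}^{t+h-1}\big(c_j(x_j,u_j)-e_j\big)+\Phi_{t+h}\le\Phi_t+\lambda\bar\nu\sum_{j=t+M_w}^{t+h+M_w-1}e_j .
\end{equation}

Use \eqref{eq:step} for the plan that covers time $T$, and \eqref{eq:step2} for all earlier plans. The index ranges on the right of \eqref{eq:step2} are disjoint for different plans. Summing gives
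\[
J_T\le\Phi_1+\sum_{j=1}^{T+M-1}e_j+\lambda\bar\nu\sum_{j=M_w+1}^{T+M_w-1}e_j .
\]
Since $\nu_j\le1$ and $e_j\le\og w_c^2$, the stated bound follows.

For (i), $G_j(p)=(M-j+1+\lambda)/M$ is decreasing and $KG_1(p)=K(1+\lambda/M)=\lambda$. So the pair is admissible. Induction gives $\nu_j=M^{-1}(1+1/M)^{j-1}$ for $1\le j\le M$. Hence $\lambda\bar\nu=\eta_MK/(M-K)$.

For (ii), the pair $(p^*,\lambda^*)$ is admissible by Lemma \ref{lem:geo}. If $K=0$, then $\lambda^*=0$ and the attenuation is $\og=\gamma^*$. If $K>0$, then $p^*_1>0$. The renewal theorem \cite{feller} states that the renewal sequence of an aperiodic distribution on the positive integers with finite mean $m$ converges to $1/m$. So $\lambda^*\bar\nu\to\lambda^*/m=K/(M-K)$ as $M_w\to\infty$. $\blacksquare$

\section*{Appendix E: Proof of Theorem \ref{thm:lower}}

It suffices to treat $\ua=\og=1$ and $\oa=\kappa$. The general case follows by multiplying the costs by $\og$ and $\sigma$ by $\og/\ua$.

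If $K=0$, then $\gamma^*=1$. Take $x_{t+1}=w_t$, $\mathcal W=[-1,1]$ and $c_t=\sigma=(2x-1)_+$. Assumption \ref{a3} holds because $(2w-1)_+\le w^2$. The disturbance $w_t\equiv1$ forces $J_T\ge T-1$. From now on let $K>0$.

\paragraph{The system.} Choose $L>\max\{1,\gamma\}$ such that
\begin{equation}\label{eq:L}
M(1-1/L)\le K .
\end{equation}
If $M>K$, take $L=M/(M-K)$. If $M\le K$, every $L>1$ satisfies \eqref{eq:L}. Then choose an integer $P\ge M$ with
\begin{equation}\label{eq:P}
(P-1)L>\gamma(P+\kappa L).
\end{equation}
Set $Q=P^2$, $\rho=\sqrt{\kappa L}$ and $C=1+(1+PL)/K$.

The state is $x=(y,q,q',z^1,\dots,z^M)$, with $y,q,q'\in\mathbb R$ and $z^i\in\mathbb R^Q$. The input is $u=(v,a)$, with $v\in[0,L]$ and $a$ in the probability simplex of $\mathbb R^Q$. The disturbance is $w=(0,\omega,\omega',0,\dots,0)$, with $|\omega|\le1$ and $|\omega'|\le\rho$. The dynamics are
\[
y_{t+1}=v_t,\quad q_{t+1}=\omega_t,\quad q'_{t+1}=\omega'_t,\quad z^1_{t+1}=a_t,\quad z^{i+1}_{t+1}=z^i_t\ \ (i<M).
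\]
They have the required linear form with $A$ nilpotent. For $\xi\in\{1,\dots,Q\}$, let $z^M(\xi)$ be coordinate $\xi$ of $z^M$, and define
\begin{align*}
\varphi(q')&=(2\rho q'-\rho^2)_+/\kappa,\\
\ell(x)&=\max\{y+2(q-1),\ \varphi(q')\},\\
\psi(x)&=C(\ell(x)-L)_++\sum_{i=1}^MC^{M+1-i}\norm{(z^i)_-}_\infty,\\
\sigma(x)&=\max\{\ell(x),\ 2q-1\}+\psi(x),\\
c^\xi(x,u)&=\sigma(x)+P\big(\ell(x)-Lz^M(\xi)-v\big)_+ .
\end{align*}
All of these functions are nonnegative, convex and piecewise linear, and hence Lipschitz. So $\mathcal C=\{c^1,\dots,c^Q\}$ satisfies Assumption \ref{a2}. We call the last term of $c^\xi$ the \emph{penalty}. Note that $\kappa\varphi(q')\le q'^2$, and that $\varphi(q')\le\varphi(\rho)=L$ for $|q'|\le\rho$.

\paragraph{Proof of (i).} Fix a cost sequence $c_t=c^{\xi_t}$, a disturbance sequence in $\mathcal W$, a starting time and an arbitrary starting state $x$. Relabel the starting time as $0$. Write $\ell_k$, $\psi_k$ and $\varphi_k$ for the values along the trajectory.

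Let $a_k$ be the unit vector with index $\xi_{k+M}$. Let $v_k=\min\{\ell_k,L\}$ for $k<M$, and $v_k=0$ for $k\ge M$. For $k\ge1$ we have $y_k=v_{k-1}$ and $q_k\le1$, so
\begin{equation}\label{eq:lev}
\ell_k\le\max\{v_{k-1},\varphi_k\}\le L .
\end{equation}

We first bound the penalties and the terms $\psi_k$. The new vectors $a_k$ are nonnegative, and a shift divides the weight of each old vector by $C$. With \eqref{eq:lev}, this gives $\psi_{k+1}\le\psi_k/C$ for $k\ge0$. For $k<M$ the penalty is at most
\[
P\big((\ell_k-L)_++L\norm{(z^M_k)_-}_\infty\big)\le PL\psi_k/C .
\]
For $k\ge M$ it is zero, because $z^M_k(\xi_k)=1$ and $\ell_k\le L$. Hence all the penalties, together with $\sum_{k\ge1}\psi_k$, total at most
\[
\frac{1+PL}{C-1}\,\psi_0=K\psi_0 .
\]

We now bound the remaining part of $\sigma$. For $0\le v\le L$ we have $v-1\le(1-1/L)v$. Also $2q-1\le q^2$. Writing $v+2(q-1)=(v-1)+(2q-1)$, we get for $k\ge1$
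\[
\max\{\ell_k,2q_k-1\}\le q_k^2+\varphi_k+(1-1/L)v_{k-1}.
\]
By \eqref{eq:lev} and $v_k\le\ell_k$, we have $v_k\le\ell_0+\sum_{i=1}^k\varphi_i$. Only $v_0,\dots,v_{M-1}$ can be nonzero. For every $h\ge0$, \eqref{eq:L} therefore yields
\begin{align}
\sum_{k=1}^h\max\{\ell_k,2q_k-1\}&\le\sum_{k=1}^h(q_k^2+\varphi_k)+\min\{h,M\}\Big(1-\frac1L\Big)\Big(\ell_0+\sum_{k=1}^h\varphi_k\Big)\label{eq:count}\\
&\le K\ell_0+\sum_{k=1}^h(q_k^2+\kappa\varphi_k)\le K\ell_0+\sum_{k=0}^{h-1}\norm{w_k}^2.\nonumber
\end{align}
The cost of stages $0,\dots,h$ is thus at most $\sigma(x)+K(\ell_0+\psi_0)+\sum_{k<h}\norm{w_k}^2$. Since $\ell_0+\psi_0\le\sigma(x)$, this is Assumption \ref{a3} for horizon $h+1$.

\paragraph{Proof of (ii).} Take $\omega_t=1$ for all $t$. Take $\omega'_t=\rho$ when $P$ divides $t$, and $\omega'_t=0$ otherwise. Any $P$ consecutive disturbances have energy $P+\kappa L$. Let $c_t=c^{\xi_t}$, where the $\xi_t$ are independent, uniform on $\{1,\dots,Q\}$, and independent of the randomness of the controller. Put
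\[
\chi_t=z^M_t(\xi_t),\qquad \delta_t=(\ell_t-L\chi_t-v_t)_+ .
\]
For $t>M$ we have $z^M_t=a_{t-M}$. This input was chosen when only $c_{1:t-1}$ had been revealed, so it is independent of $\xi_t$. Hence $\chi_t\ge0$ and $\mathbb E\chi_t=1/Q$.

Consider a block $I=\{iP+1,\dots,(i+1)P\}$ with $i\ge1$. At its first time $q'=\rho$, so $\ell\ge L$. Since $q_{t+1}=1$,
\[
\ell_{t+1}\ge v_t\ge\ell_t-L\chi_t-\delta_t .
\]
Thus $\ell_t\ge L-\sum_{j\in I}(L\chi_j+\delta_j)$ for every $t\in I$. The stage cost is at least $\ell_t+P\delta_t$, so the terms in $\delta$ cancel when we sum over the block:
\[
\sum_{t\in I}c_t(x_t,u_t)\ge PL-PL\sum_{j\in I}\chi_j .
\]
The right side has expectation $PL-P^2L/Q=(P-1)L$. Consequently,
\[
\mathbb EJ_T-\gamma\sum_{t=1}^T\norm{w_t}^2\ge(\lfloor T/P\rfloor-1)(P-1)L-\gamma\lceil T/P\rceil(P+\kappa L),
\]
which is $\Omega(T)$ by \eqref{eq:P}. For each $T$, some fixed cost sequence does at least as well for the adversary as this average. $\blacksquare$

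\medskip
In this example $\og$ is exactly the attenuation under full foresight. Indeed, with $\omega_t\equiv1$ and $\omega'_t\equiv0$, every stage after the first costs at least $1$.

If Assumption \ref{a3} is required only for $k\le M$, then $h\le M-1$ in \eqref{eq:count}. Condition \eqref{eq:L} can then be relaxed to $(M-1)(1-1/L)\le K$, and the proof of (ii) is unchanged. This gives the lower bound $\og(M-1)/(M-\kappa)$ for $M>\kappa$, and $\infty$ for $M\le\kappa$. (In the remaining case $M=\kappa=1$, the requirement is only $V^t_1(x)\le\sigma(x)$. The scalar example with its cost and $\sigma$ multiplied by a large constant satisfies it.)

\section*{Appendix F: Proof of Theorem \ref{thm:unknown}}

The set $\Theta_t$ is compact and contains $\theta$. So $\hat F^t_h$ is attained and $\hat F^t_h\le F^t_h$. In particular, Lemma \ref{lem:avg} holds for $\hat F^t_h$.

Let the $i$-th plan start at time $t$, have length $h$ and use the model $\theta_i$. Define its error along the true trajectory by
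\[
\Delta_i=\max_{t\le j<t+h}\norm{f(x_j,u_j,w_j;\theta_i)-x_{j+1}}\le\alpha_\theta\norm{\theta_i-\theta}\le2S\alpha_\theta .
\]
The planned states satisfy $\tilde x_t=x_t$ and $\norm{\tilde x_{j+1}-x_{j+1}}\le\alpha_f\norm{\tilde x_j-x_j}+\Delta_i$. The costs and $s$ are $\alpha_c$-Lipschitz. Therefore
\[
\sum_{j=t}^{t+h-1}c_j(x_j,u_j)+(1+\lambda)s(x_{t+h})\le\hat F^t_h(x_t)+C_0\Delta_i,\qquad C_0=\alpha_c(M+\lambda)\sum_{k=0}^{M-1}\alpha_f^k .
\]
It follows that \eqref{eq:tel}, \eqref{eq:step} and \eqref{eq:step2} hold with $\hat F$ in place of $F$ and an extra term $C_0\Delta_i$ for each plan. Under the random rule, $\Theta_t$ depends only on earlier draws. The bounds of Appendices C and D thus remain valid after adding $C_0\sum_i\Delta_i$, in expectation for the random rule. The sum has at most $T$ terms, and we bound it on every trajectory.

\emph{Affine dependence on $\theta$.} The vectors in $\mathbb R^d$ that reproduce all past transitions form an affine subspace containing $\theta$. When the $i$-th plan starts, this subspace contains $\theta_i$. If $\Delta_i>0$, it no longer contains $\theta_i$ when the plan ends, so its dimension has dropped. This happens at most $d$ times, and $\sum_i\Delta_i\le2dS\alpha_\theta$.

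\emph{General case.} If $i<i'$, then $\theta_{i'}$ reproduces every transition of the $i$-th plan. Hence $\Delta_i\le\alpha_\theta\norm{\theta_i-\theta_{i'}}$. The models of the plans with $\Delta_i>\varepsilon$ are therefore more than $\varepsilon/\alpha_\theta$ apart, and they lie in a ball of radius $S$. By comparing volumes, for $0<\varepsilon\le2S\alpha_\theta$ their number is at most $(1+2S\alpha_\theta/\varepsilon)^d\le(4S\alpha_\theta/\varepsilon)^d$. Thus
\[
\sum_i\Delta_i\le\int_0^{2S\alpha_\theta}\min\big\{T,(4S\alpha_\theta/\varepsilon)^d\big\}\,d\varepsilon .
\]
The integral is $O(\log T)$ for $d=1$ and $O(T^{1-1/d})$ for $d\ge2$.

\emph{With an estimator.} Assumption \ref{a3} with $k=1$ gives $\min_uc_t(x,u)\le\oa\sigma(x)$. Together with the Lipschitz bounds, this shows that the costs are bounded on $\mathcal X\times\mathcal U$, uniformly in $t$. The initial phase therefore costs $O(N)$, and $s$ is bounded at its end. Afterwards $\norm{\theta_i-\theta}\le2g(N)$, so each of the at most $T-N$ plans has $\Delta_i\le2\alpha_\theta g(N)$. $\blacksquare$

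\end{document}
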